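\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{B}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{The query complexity of optimal-path samplers\\ for stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many samplers for conditioned stochastic differential equations (SDEs) rely on computing most likely paths. We determine how much such paths can help when the target may have any number of modes, degenerate or not. The setting is an Euler-discretized SDE in fixed dimension $D$, with additive noise of variance $\ep$, time step at most $\ep$, and one final observation. The log-likelihood has $k\ge2$ bounded derivatives and the drift has $k+1$, with a fixed, sufficiently large bound. We count model runs and global optimizations, and no other arithmetic. The worst-case cost of one sample is $\ep^{-D/k+o(1)}$ if optimal paths are available only from the initial time, or not at all. It is $\ep^{-D/(k+2)+o(1)}$ if they can be restarted at intermediate times, as in the dynamic linear map. In this sense restarts are worth exactly two derivatives. Both rates are attained by an exact sampler. Its analysis rests on a nearly sharp lower bound for a Laplace integral in terms of the number of separated near-minimizers.
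\end{abstract}

\section{Introduction}

Let $X_t\in\R^D$ solve the stochastic differential equation (SDE)
\begin{equation}
 dX_t=f(X_t)\,dt+\sqrt\ep\,dB_t,\qquad X_0=x_0,
\end{equation}
and let an observation made at time $1$ have likelihood $\exp(-g(X_1)/\ep)$. Drawing paths conditioned on the observation is the basic step of a particle filter. For small $\ep$, unconditioned paths rarely agree with the data, and the usual remedy is to compute the most likely conditioned path and sample near it. This idea underlies implicit sampling \cite{CMT,GLM} and the methods of Vanden-Eijnden and Weare \cite{VW12,VW13}; see also \cite{DW,Sp}.

Leach, Lin and Morzfeld \cite{LLM} compare two ways of using it. The linear map (LM) computes one optimal path, from the initial time. The dynamic linear map (DLM) restarts the optimization from each new state. Their formal analysis, which assumes unique optimal paths, gives the same orders for both: the relative variance of the weights is $O(\ep)$, and $O(\ep^2)$ after symmetrization. In their multimodal experiments, however, the DLM finds modes that the LM misses. They leave open the analysis of multimodal targets and the role of the dimension.

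This raises a question about the whole approach. If a routine for globally optimal paths is available, how hard is it to sample a multimodal target, and what is gained by restarting the routine? We answer this for the best possible algorithm, in the worst case over problems with $k$ bounded derivatives of $g$ and $k+1$ of $f$. Cost is the number of model runs and optimizations, the dimension is fixed, and the time step is at most $\ep$. When the derivative bound is large enough to allow many modes, the cost is $\ep^{-D/k+o(1)}$ without restarts and $\ep^{-D/(k+2)+o(1)}$ with them. So the information used by the DLM is more valuable than that used by the LM, by a power of $\ep$. On the other hand, no choice of weights, symmetrization or resampling turns it into a method whose worst-case cost is bounded as $\ep\to0$.

The exponent $D/k$ is known for Gibbs densities on a cube that are accessed by point evaluations; see Holzm\"uller and Bach \cite{HB}, and He and Zhang \cite{HZ} for related bounds in high dimension. Talwar \cite{Ta} showed that sampling can be NP-hard when minimization is easy. These works do not give the sampler an optimization oracle. The closest precedent we know is discrete. Estimating the size $w$ of a hidden subset of $n$ ordered points, by asking whether intervals are empty, takes $\min(w,n/w)$ queries up to logarithms (Stockmeyer \cite{St}, Ron and Tsur \cite{RT}). We borrow from them the balance between enumeration and random sampling, and our hard examples are smooth versions of one in \cite{RT}. Two further ingredients are needed here. One reduces path space to $D$ variables, with bounded weights. The other is a geometric inequality, which produces the exponent for $k>2$.

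\paragraph{Paper organization.} Section~\ref{s:results} defines the cost model and states the theorems. Section~\ref{s:back} collects preliminary estimates. The sampler is constructed and analyzed in Section~\ref{s:sampler}, and the geometric inequality is proved in Section~\ref{s:count}. Section~\ref{s:lower} gives the examples behind the lower bounds, and Section~\ref{s:end} lists open questions.

\section{Problem statement and summary of results}\label{s:results}

As in \cite{LLM}, we work with the Euler scheme
\begin{equation}
 X_{n+1}=X_n+\dt\,f(X_n)+\sqrt{\ep\dt}\,\xi_n,\qquad X_0=x_0,\quad N\dt=1,
\end{equation}
where the $\xi_n$ are independent standard gaussians. The \emph{target} $p$ is the law of the path reweighted by $e^{-g(X_N)/\ep}/Z$, with $Z=\E e^{-g(X_N)/\ep}$. For a sampler with weight $W$ we write $Q=\Var[W]/\E[W]^2$.

We describe a path by its \emph{control} $a=(a_0,\dots,a_{N-1})$, through
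$x_{n+1}=x_n+\dt(f(x_n)+a_n)$. Controls carry the inner product $\langle a,b\rangle=\dt\sum_n a_n\cdot b_n$ and its norm $\|a\|$. Then
\begin{equation}
 p(da)=Z^{-1}e^{-F(a)/\ep}\,\mathcal Da,\qquad F(a)=\tfrac12\|a\|^2+g(x_N),
\end{equation}
where $\mathcal Da=(\dt/2\pi\ep)^{ND/2}da$. Put $F_*=\min F$.

Fix integers $D\ge1$, $k\ge2$ and a number $L>0$. The class $\mathcal P$ consists of all $(f,g,x_0)$ such that $f\in C^{k+1}(\R^D;\R^D)$ has derivatives of orders $1,\dots,k+1$ bounded by $L$, and $g\in C^k(\R^D)$ has derivatives of orders $1,\dots,k$ bounded by $L$, in operator norm. Nothing is assumed about the minimizers of $F$.

An algorithm knows $D,k,L,\ep,N,x_0$. It learns about $f$ and $g$ through two kinds of \emph{calls}.
\begin{itemize}
\item A \emph{run} evaluates $f$ and its derivatives at up to $N$ successively chosen points, and $g$ and its derivatives at one point.
\item An \emph{optimization} from $(n,x)$, $0\le n<N$, solves
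\[
 u(n,x)=\min\Big\{\frac{\dt}2\sum_{j=n}^{N-1}|a_j|^2+g(x_N)\ :\ x_n=x\Big\}.
\]
It is a \emph{restart} if $n>0$.
\end{itemize}
Our sampler uses only the value $u(n,x)$. Our lower bounds hold even if the call also returns all optimal paths, and all derivatives of $f$ along them and of $g$ at their endpoints.

Throughout, $\ell=\log(1/\ep)$. Positive constants $c,C,\ep_0$ depend only on $D,k,L$, and unnumbered ones may change from line to line. To \emph{estimate} $Z$ means to find it within a factor $2$ with probability at least $2/3$.

\begin{theorem}\label{t:upper}
Let $\dt\le\ep\le\ep_0$, let $B\ge1$ be an integer, and consider any problem in $\mathcal P$. After a setup of at most $CB\ell$ calls, the sampler of Section~\ref{s:sampler} produces independent weighted paths $(a,W)$ at one run each, with $\E[W\psi(a)]=Z\E_p[\psi]$ for all bounded measurable $\psi$. The weights satisfy $0\le W\le\overline W$ for a number $\overline W$ computed in the setup, and
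\begin{equation}\label{e:main}
 1+Q\ \le\ \overline W/Z\ \le\ C+e^{C\sqrt{\ell\log\ell}}\,\ep^{-D/2}B^{-k/2}.
\end{equation}
One can draw an exact sample from $p$, or estimate $Z$, with an expected number of calls at most
\begin{itemize}
\item[(a)] $\ep^{-D/(k+2)}e^{C\sqrt{\ell\log\ell}}$;
\item[(b)] $C\ep^{-D/k}$, using runs only;
\item[(c)] $C_\mu K\ell^{D+1}$, if $F$ has minimizers $\varphi_1,\dots,\varphi_K$ with $F(a)-F_*\ge\mu\min_j\|a-\varphi_j\|^2$ for all $a$, and $K$ and $\mu>0$ are known. Here $C_\mu$ also depends on $\mu$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:lower}
There is $L_0=L_0(D,k)$ such that the following holds for $L\ge L_0$, $\ep\le\ep_0$ and every $N$. Suppose that a randomized algorithm samples within total variation distance $1/3$ of $p$ on every problem in $\mathcal P$, or estimates $Z$ on every such problem. Then on some problem with $f=0$ its expected number of calls is at least
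\begin{itemize}
\item[(a)] $c\,\ep^{-D/(k+2)}$;
\item[(b)] $c\,(\ep\ell)^{-D/k}$, if it makes no restarts.
\end{itemize}
\end{theorem}

For $L\ge L_0$ and $\dt\le\ep$, the optimal worst-case costs are therefore:
\begin{center}
\begin{tabular}{l|c}
 Available calls & Cost of a sample\\\hline
 Runs & $\ep^{-D/k+o(1)}$\\
 Runs and optimizations from time $0$ (as in LM) & $\ep^{-D/k+o(1)}$\\
 Runs and optimizations from any time (as in DLM) & $\ep^{-D/(k+2)+o(1)}$
\end{tabular}
\end{center}

The power $B^{-k/2}$ in \eqref{e:main} comes from the following inequality. A set is \emph{$r$-separated} if distinct points of it are at least $r$ apart.

\begin{theorem}\label{t:count}
Let $\Phi\ge0$ be a $C^k$ function on $[-2,2]^D$ whose derivatives of orders $2$ and $k$ are bounded by $L$. Let $\ep\le\ep_0$ and $0\le h\le L\ell$. If $\Phi\le h\ep$ on an $\ep^{1/k}$-separated set of $K$ points in $[-1,1]^D$, then
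\[
 \ep^{-D/2}\int_{[-2,2]^D}e^{-\Phi/\ep}\ \ge\ K^{k/2}\,e^{-h}\,e^{-C\sqrt{\ell\log\ell}}.
\]
\end{theorem}

The bound on second derivatives alone would give $K$ in place of $K^{k/2}$. The gain reflects the fact that a smooth function with many near-minimizers must be flat near most of them.

\paragraph{Notes.}
\begin{enumerate}
\item These are query bounds. Exact real arithmetic that does not involve $f$ or $g$ is free, including integrating and sampling explicit densities on $\R^D$. A global optimization counts as one call, however it is carried out.
\item Any fixed final time and scalar noise amplitude reduce to the present case by rescaling, which changes $L$.
\item The theorems concern the best use of the calls made by the LM and the DLM. We do not claim that those two methods attain the rates in the table.
\end{enumerate}

\section{Background}\label{s:back}

\subsection{Shooting}

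Here and in Section~\ref{s:sampler} we assume $\dt\le\ep\le\ep_0$. In particular $M(x)=I+\dt f'(x)$ is invertible. Given a control $a$ with path $x$ and a vector $v\in\R^D$, define the \emph{momentum} $m(v,a)=(m_0,\dots,m_{N-1})$ by the adjoint recursion
\begin{equation}
 m_0=v,\qquad M(x_n)^Tm_n=m_{n-1}.
\end{equation}
It is linear in $v$, with $|m_n|\le C|v|$ and $|m_n-m_{n-1}|\le C\dt|v|$. The initial value for which $m_{N-1}=-\nabla g(x_N)$ is
\begin{equation}\label{e:vhat}
 \hat v(a)=-M(x_1)^T\cdots M(x_{N-1})^T\nabla g(x_N).
\end{equation}
Put $R=1+Le^L$ and $\Omega=[-R,R]^D$, so that $|\hat v(a)|\le R-1$.

Since $m_n$ depends only on $v$ and $a_0,\dots,a_{n-1}$, the equation
\begin{equation}\label{e:shoot}
 a=m(v,a)+\eta
\end{equation}
has a unique solution $a(v,\eta)$ for each forcing $\eta$, and one run computes it. For fixed $v$, the map $\eta\mapsto a(v,\eta)$ is a triangular bijection with Jacobian determinant $1$. We write $a^v=a(v,0)$, denote its path by $x^v$, and set
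\[
 \Phi(v)=F(a^v).
\]
We also need a weaker norm on controls. With $\bar b_n=\dt\sum_{j<n}b_j$, let
\[
 |b|_*^2=|\bar b_N|^2+\dt\sum_{n=1}^N|\bar b_n|^2=\langle b,\Gamma b\rangle,
\]
where $\Gamma$ is self-adjoint. Then $|b|_*^2\le2\|b\|^2$. If $b$ is standard gaussian for $\langle\cdot,\cdot\rangle$, then $\bar b_n\sim\mathcal N(0,n\dt I)$, so $\tr\Gamma\le2D$.

\begin{lemma}\label{l:basic}
For all controls $a,b,\eta$, all $w\in\R^D$ and all $v,v'\in2\Omega$:
\begin{itemize}
\item[(i)] $\nabla F(a)=a-m(\hat v(a),a)$, and
$\big|F(a+b)-F(a)-\langle\nabla F(a),b\rangle-\frac12\|b\|^2\big|\le C_1|b|_*^2$;
\item[(ii)] $|\langle m(w,a),b\rangle|\le C|w||b|_*$ and $|\hat v(a+b)-\hat v(a)|\le C|b|_*$;
\item[(iii)] $\|a(v,\eta)-a^v\|\le C\|\eta\|$;
\item[(iv)] $\Phi$ is $C^k$, its derivatives of orders $1,\dots,k$ are bounded by $C$ on $2\Omega$, and
\[
 |x^v_n-x^{v'}_n|+|a^v_n-a^{v'}_n-(v-v')|\le Cn\dt\,|v-v'|.
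\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $x$ and $x+\delta$ be the paths of $a$ and $a+b$. Then
$\delta_n=\bar b_n+\dt\sum_{j<n}(f(x_j+\delta_j)-f(x_j))$, and Gronwall's inequality gives
\begin{equation}\label{e:delta}
 |\delta_N|^2+\dt\sum_n|\delta_n|^2\le C|b|_*^2.
\end{equation}
Also $\dt\,b_n=\delta_{n+1}-M(x_n)\delta_n+O(\dt|\delta_n|^2)$. Pair this with $m=m(w,a)$ and sum over $n$. The sum telescopes, leaving
\begin{equation}\label{e:tele}
 \langle m(w,a),b\rangle=m_{N-1}\cdot\delta_N+O\Big(|w|\,\dt\sum_n|\delta_n|^2\Big).
\end{equation}
Taking $w=\hat v(a)$ and expanding $g(x_N+\delta_N)$ proves (i).

Summation by parts gives $\langle m,b\rangle=m_{N-1}\cdot\bar b_N-\sum_{n=1}^{N-1}(m_n-m_{n-1})\cdot\bar b_n$, hence the first bound in (ii). For the second, change the factors of \eqref{e:vhat} one at a time and use \eqref{e:delta}.

One step of \eqref{e:shoot} reads
\[
 x_{n+1}=x_n+\dt(f(x_n)+m_n+\eta_n),\qquad m_{n+1}=M(x_{n+1})^{-T}m_n.
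\]
For $v\in2\Omega$ the momenta are bounded, whatever $\eta$ is. For bounded momenta this step has the form $(x,m)\mapsto(x,m)+\dt\,G(x,m,\eta_n)$, where the derivatives of $G$ of orders $1,\dots,k$ are bounded. Gronwall's inequality gives (iii). Now take $\eta=0$ and differentiate in $v$. By induction on the order and Gronwall's inequality, the derivatives of $(x_n,m_n)$ of orders $1,\dots,k$ are bounded. The first derivative starts at $(0,I)$ and changes by $O(\dt)$ per step. This proves (iv).
\end{proof}

By (iv), $a^v_n-a^{v'}_n$ is within $|v-v'|/2$ of $v-v'$ while $n\dt\le c$. Hence, for $v,v'\in2\Omega$ and $1\le n\le N$,
\begin{equation}\label{e:inj}
 |a^v-a^{v'}|_*\ge c|v-v'|,\qquad
 \dt\sum_{j<n}|a_j^v-a_j^{v'}|^2\ge c\,n\dt\,|v-v'|^2.
\end{equation}
The function $F$ is coercive, since $g(x_N)$ is Lipschitz in $a$. By (i), each minimizer $\varphi$ equals $a^{\hat v(\varphi)}$. Thus $\min\Phi=F_*$, and the minimum is attained in $|v|\le R-1$.

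We will use one more elementary bound. If a function $\Phi$ has Hessian bounded by $C$ on the ball $\Ball(z,\rho)$ and $\rho\le\sqrt\ep$, then $\Phi\le\Phi(z)+C\ep$ on the half of the ball where $\nabla\Phi(z)\cdot(y-z)\le0$. Therefore
\begin{equation}\label{e:half}
 \int_{\Ball(z,\rho)}e^{-\Phi/\ep}\ge c\rho^De^{-\Phi(z)/\ep}.
\end{equation}

\subsection{Semialgebraic sets}\label{s:semi}

A \emph{semialgebraic family} is a family of sets or functions defined by one formula built from polynomial inequalities, logical operations and quantifiers, with some of the real variables regarded as parameters. We use three standard facts \cite[Chapters 2, 3 and 7]{vdD}.
\begin{enumerate}
\item The sets in such a family have a uniformly bounded number of connected components.
\item A semialgebraic function on $A\subset\R^d$ is $C^1$ on an open subset of $\R^d$ that is contained in $A$ and has full measure in $A$.
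\item For a family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone.
\end{enumerate}

\section{An exact sampler based on restarts}\label{s:sampler}

\subsection{A multimodal example}\label{s:example}

To see where the exponent comes from, take $\Phi(y)=r^k\sum_l\sin^2(\pi y_l/r)$ on the unit cube, with $r^k\ge\ep$. Its derivatives up to order $k$ are bounded independently of $r$. It has $K\asymp r^{-D}$ wells, and
\[
 \int e^{-\Phi/\ep}\asymp(\ep/r^k)^{D/2}\asymp\ep^{D/2}K^{k/2}.
\]
In particular, the power of $K$ in Theorem~\ref{t:count} cannot be increased. To sample, one could locate all the wells, with about $K$ optimizations. Alternatively, one could use rejection from the uniform distribution, with about $\ep^{-D/2}K^{-k/2}$ trials. The two costs agree when $K=\ep^{-D/(k+2)}$.

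Our sampler combines these strategies in the space of initial momenta. We first show that it suffices to find a good upper bound for $e^{-\Phi/\ep}$ on $\Omega$. We then build one from restarts.

\subsection{Randomized shooting}

An \emph{envelope} is an integrable function $\Env\ge e^{-\Phi/\ep}$ on $\Omega$. The next lemma relates arbitrary paths to shooting paths. Its proof is Ekeland's variational argument \cite{Ek}.

\begin{lemma}\label{l:proj}
For every control $a$ there is $v'$ with $|v'|\le R-1$ and
\[
 \Phi(v')+c_1\sqrt\ep\,\big(\|a-a^{v'}\|+|\hat v(a)-v'|\big)\le F(a)+C\ep.
\]
\end{lemma}

\begin{proof}
Let $\tilde a$ minimize $F+\sqrt\ep\,\|\cdot-a\|$, and put $d=\|\tilde a-a\|$ and $v'=\hat v(\tilde a)$. Then $F(\tilde a)+\sqrt\ep\,d\le F(a)$ and $\|\nabla F(\tilde a)\|\le\sqrt\ep$. By Lemma~\ref{l:basic}(i), $\tilde a=a(v',\nabla F(\tilde a))$, so (iii) gives $\|\tilde a-a^{v'}\|\le C\sqrt\ep$. By (i) again, $\Phi(v')\le F(\tilde a)+C\ep$. Finally, (ii) gives $\|a-a^{v'}\|+|\hat v(a)-v'|\le Cd+C\sqrt\ep$.
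\end{proof}

Let $\Sigma=I+(2C_1+2)\Gamma$. Since $\tr\Gamma\le2D$, we have $\det\Sigma\le C$ for every $N$. Let $q$ be the convolution of $\Env\mathbf 1_\Omega/\int_\Omega\Env$ with the probability density on $\R^D$ proportional to $\exp(-c_1|\cdot|/\sqrt\ep)$.

\begin{alg}[Randomized shooting]\label{a:shoot}
Draw $v\sim q$ and, independently, a centered gaussian control $\eta$ with covariance operator $\ep\Sigma$. Return $a=a(v,\eta)$ and
\[
 W=\frac{\sqrt{\det\Sigma}}{q(v)}\,
 \exp\Big(-\frac{F(a)-\frac12\langle\eta,\Sigma^{-1}\eta\rangle}{\ep}\Big)\,
 \frac{\mathbf 1\{|v-\hat v(a)|\le\sqrt\ep\}}{\vol\Ball(0,\sqrt\ep)}.
\]
\end{alg}

This takes one run. Like randomize-then-optimize \cite{RTO}, the method solves a randomly perturbed optimality condition. Here the condition is solved forward from a random initial momentum, so its solution is always unique.

\begin{prop}\label{p:reduce}
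Algorithm~\ref{a:shoot} satisfies $\E[W\psi(a)]=Z\E_p[\psi]$. Moreover,
\[
 \text{(a)}\quad W\le\overline W:=C_2\,\ep^{-D/2}\int_\Omega\Env,
 \qquad\qquad
 \text{(b)}\quad Z\ge c\,\ep^{-D/2}\int_{2\Omega}e^{-\Phi/\ep}.
\]
\end{prop}

\begin{proof}
In $\E[W\psi(a)]$ the densities of $v$ and $\eta$ cancel. Change variables from $\eta$ to $a$, with Jacobian $1$, and then integrate over $v$. The result is $\int\psi\,e^{-F/\ep}\mathcal Da$.

\emph{Proof of (a).} We may assume that $w=v-\hat v(a)$ has $|w|\le\sqrt\ep$. Put $b=\Sigma^{-1}\eta$. Then
\[
 \nabla F(a)=\eta+m(w,a),\qquad \langle\eta,b\rangle=\|b\|^2+(2C_1+2)|b|_*^2.
\]
Expanding $F(a-b)$ with Lemma~\ref{l:basic}(i) and (ii), we obtain
\[
 F(a)-\tfrac12\langle\eta,b\rangle\ge F(a-b)+|b|_*^2-C\sqrt\ep\,|b|_*.
\]
Let $v'$ be given by Lemma~\ref{l:proj} for $a-b$. Since $|v-\hat v(a-b)|\le\sqrt\ep+C|b|_*$, the right side is at least
\[
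 \Phi(v')+c_1\sqrt\ep\,|v-v'|+|b|_*^2-C\sqrt\ep\,|b|_*-C\ep
 \ \ge\ \Phi(v')+c_1\sqrt\ep\,|v-v'|-C\ep.
\]
On the other hand, restrict the convolution defining $q$ to $\Ball(v',\sqrt\ep)\subset\Omega$. By \eqref{e:half},
\[
 q(v)\int_\Omega\Env\ge c\exp\big(-\Phi(v')/\ep-c_1|v-v'|/\sqrt\ep\big).
\]
These two bounds give (a).

\emph{Proof of (b).} Let $\mathcal U_v=\{a:|a-a^v|_*^2\le4D\ep\}$, and let $\zeta$ be a centered gaussian control with covariance $\ep I$. By Lemma~\ref{l:basic}(i),
\[
 \int_{\mathcal U_v}e^{-F/\ep}\mathcal Da
 \ge c\,e^{-\Phi(v)/\ep}\,\E\Big[e^{-\langle\nabla F(a^v),\zeta\rangle/\ep};\ |\zeta|_*^2\le4D\ep\Big].
\]
Symmetrizing over $\pm\zeta$ replaces the exponential in the expectation by a hyperbolic cosine, which is at least $1$. The event has probability at least $1/2$ by Markov's inequality. Now integrate over $v\in2\Omega$. By \eqref{e:inj}, the set of such $v$ for which a given $a$ lies in $\mathcal U_v$ has diameter at most $C\sqrt\ep$. So the left side integrates to at most $C\ep^{D/2}Z$.
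\end{proof}

\subsection{An envelope from restarts}

Follow the shooting path $x^v$ for $n$ steps and then restart the optimization. One run and one restart give
\[
 \Psi_n(v)=\frac{\dt}2\sum_{j<n}|a_j^v|^2+u(n,x_n^v)
 =\min\{F(a):a_j=a_j^v\text{ for }j<n\}.
\]
A restart at time $\tau$ probes the initial momenta within about $\sqrt{\ep/\tau}$ of $v$, in the following sense.

\begin{lemma}\label{l:score}
Let $1\le n\le N/2$, $\tau=n\dt$ and $v\in\Omega$.
\begin{itemize}
\item[(a)] For all $v'\in\Omega$, $\ \Psi_n(v)\le\Phi(v')+C\tau|v-v'|^2$.
\item[(b)] There is a \emph{witness} $v'\in\Omega$ with
\[
 \Phi(v')\le\Psi_n(v)+C\ep,\qquad |v-v'|\le C\sqrt{\ep/\tau}\,\Big(1+\frac{\Psi_n(v)-F_*}\ep\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of (a)]
Let $\delta_j=x_j^v-x_j^{v'}$ for $j\le n$, let $\delta_j=(2-j/n)\delta_n$ for $n\le j\le2n$, and let $\delta_j=0$ afterwards. Write the control of $x^{v'}+\delta$ as $a^{v'}+b$. It agrees with $a^v$ for $j<n$. By Lemma~\ref{l:basic}(iv), $|\delta_j|\le C\tau|v-v'|$ and $|b_j|\le C|v-v'|$, and both vanish for $j\ge2n$. Since $\delta_N=0$ and $a^{v'}=m(v',a^{v'})$, Eq.~\eqref{e:tele} gives
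\[
 F(a^{v'}+b)-\Phi(v')=\langle a^{v'},b\rangle+\tfrac12\|b\|^2\le C\tau|v-v'|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Apply Lemma~\ref{l:proj} to a control $a$ that attains $\Psi_n(v)$. By \eqref{e:inj}, $\|a-a^{v'}\|\ge c\sqrt\tau\,|v-v'|$. Both claims follow, since $\Phi(v')\ge F_*$.
\end{proof}

The dyadic cubes of \emph{level} $i$ in $\Omega$ have side $2R\cdot2^{-i}$. Let $i_*$ be the largest $i$ with $2^{-i}\ge2\ep^{1/k}$. For a cube $U$ of level $1\le i\le i_*$ with center $v$, define the \emph{score}
\[
 \Psi(U)=\Psi_n(v),\qquad n=\lfloor4^i\ep/\dt\rfloor.
\]
Because $\dt\le\ep$ and $k\ge2$, we have $4^i\ep/2\le n\dt\le4^i\ep\le1/4$, so Lemma~\ref{l:score} applies.

For a cube $U$ of level $i_*$, let $P_U$ be the tensor-product polynomial interpolant of $\Phi$ at $k^D$ equally spaced nodes. It costs $k^D$ runs. Interpolation reproduces polynomials of degree less than $k$, and $U$ has side $O(\ep^{1/k})$. Lemma~\ref{l:score}(a) and Taylor's theorem therefore give a constant $C_3$ such that
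\begin{equation}\label{e:env}
 \Psi(U)\le\min_U\Phi+C_3\ep,\qquad \max_U|P_U-\Phi|\le C_3\ep,
\end{equation}
whenever the left sides are defined.

\begin{alg}[Setup with budget $B$]\label{a:setup}
Start with the single cube $\Omega$.
\begin{enumerate}
\item For $i=1,\dots,i_*$, split each current cube into its $2^D$ children. If there are more than $B$ children in all, compute their scores, keep $B$ with the lowest scores, and discard the rest.
\item On each discarded cube $U$, set $\Env=\exp(C_3-\Psi(U)/\ep)$.
\item On each cube $U$ kept at level $i_*$, set $\Env=\exp(C_3-P_U/\ep)$.
\end{enumerate}
\end{alg}

By \eqref{e:env}, $\Env$ is an envelope for every $B$. The setup makes at most $CB\ell$ calls. Refining regional bounds is a standard device in exact sampling (see, e.g., \cite{MTM}); here restarts supply the bounds.

\subsection{Small-noise analysis}

We now prove Theorem~\ref{t:upper}, using Theorem~\ref{t:count}. The idea is that a cube with a low score is discarded only if $B$ other cubes score at least as well. These cubes then force $Z$ to be large.

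\begin{proof}[Proof of Theorem~\ref{t:upper}]
Use Algorithm~\ref{a:shoot} with the envelope from Algorithm~\ref{a:setup}. Since $\E W=Z$ and $W\le\overline W$, we have $1+Q\le\overline W/Z$. Let $H$ be the lowest score of a discarded cube, or $\infty$ if none is discarded. By \eqref{e:env} and Proposition~\ref{p:reduce}(b),
\begin{equation}\label{e:W}
 \overline W\le CZ+C\ep^{-D/2}e^{-H/\ep}.
\end{equation}
Proposition~\ref{p:reduce}(b) and \eqref{e:half} also give $Z\ge ce^{-F_*/\ep}$. If $H\ge F_*+D\ep\ell$, it follows that $\overline W\le CZ$.

Otherwise there are $B$ cubes of one level $i$ with scores at most $H<F_*+D\ep\ell$. By Lemma~\ref{l:score}(b), each has a witness within $C\ell2^{-i}$ of its center, at which $\Phi\le H+C\ep$. Since $2^{-i}\ge\ep^{1/k}$, a ball of radius $R\ep^{1/k}$ contains the witnesses of at most $C\ell^D$ of these cubes. So there is an $R\ep^{1/k}$-separated set of at least $cB\ell^{-D}$ witnesses. Apply Theorem~\ref{t:count}, with a larger constant in place of $L$, to $z\mapsto\Phi(Rz)-F_*$ and $h=(H-F_*)/\ep+C$. With Proposition~\ref{p:reduce}(b) this yields
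\[
 Z\ge B^{k/2}e^{-H/\ep}e^{-C\sqrt{\ell\log\ell}}.
\]
Substituting into \eqref{e:W} proves \eqref{e:main}.

Accepting each proposal with probability $W/\overline W$ gives an exact sample after $\overline W/Z$ runs on average. If $A$ is a known bound for $\overline W/Z$, the mean of $\lceil12A\rceil$ weights estimates $Z$, by Chebyshev's inequality.

For (a), take $B=\lceil\ep^{-D/(k+2)}\rceil$. For (b), take $B=2^{Di_*}\le\ep^{-D/k}$. Then no score is computed, the setup takes $k^DB$ runs, and $H=\infty$.

For (c), write $\varphi_j=a^{v_j}$ and suppose that $H<F_*+D\ep\ell$. By the growth condition and \eqref{e:inj}, each of the $B$ witnesses above is within $C\sqrt{\ep\ell/\mu}$ of some $v_j$. As $2^{-i}\ge\sqrt\ep$, the $B$ centers lie in $K$ balls of radius $C_\mu\ell2^{-i}$. Hence $B\le C_\mu K\ell^D$. Choosing $B$ just above this bound excludes that case, and so $\overline W\le CZ$.
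\end{proof}

\section{Many modes force a large integral}\label{s:count}

This section proves Theorem~\ref{t:count}. We compare two ranges of scales, on either side of $\ep^{1/k}$. Suppose that near a low point the Hessian has $j$ eigenvalues below roughly $r^{k-2}$. At the coarse scale $r$, such points lie near a $j$-dimensional set, which bounds their number from above. At the fine scale $(\ep/r^{k-2})^{1/2}$, the sublevel set extends in $j$ directions, which bounds its volume from below. The same numbers $j$ appear in both bounds and can be eliminated.

\subsection{Coarse scales}

The following lemma uses the method of variations of Vitushkin, Ivanov and Yomdin \cite{YC}.

\begin{lemma}\label{l:thin}
Let $G:\R^D\to\R^D$ be a polynomial map of degree at most $k$, let $0\le j\le D$ and $\Lambda>0$, and put
\[
 A=\{w\in[0,1]^D:\ |G(w)|\le1,\ G'(w)\text{ has at least $D-j$ singular values}\ge\Lambda\}.
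\]
For $0<\theta\le1$, the set $A$ can be covered by $C(\theta^{-j}+\theta^{-D}/\Lambda)$ cubes of side $\theta$.
\end{lemma}

\begin{proof}
The sets $A$ are compact. They form a semialgebraic family, with $\Lambda$ and the coefficients of $G$ as parameters, so the facts in Section~\ref{s:semi} apply uniformly. For $J\subset\{1,\dots,D\}$, let $\pi_J$ be the projection onto the coordinates in $J$. We claim that
\begin{equation}\label{e:proj}
 \vol_{|J|}(\pi_JA)\le C/\Lambda\qquad\text{if }|J|>j.
\end{equation}
Let $\sigma:\pi_JA\to A$ select the lexicographically smallest point of each fiber. This map is semialgebraic, and so is $C^1$ on an open set of full measure in $\pi_JA$. There $\pi_J\sigma'=I$, so $|\sigma'e|\ge|e|$ for all $e$, and the range of $\sigma'$ has dimension greater than $j$. The range thus contains a nonzero vector that $G'$ stretches by a factor of at least $\Lambda$. It follows that $\|(G\circ\sigma)'\|\ge\Lambda$ almost everywhere. On each line parallel to a coordinate axis, each component of $G\circ\sigma$ is bounded by $1$ and has at most $C$ monotone pieces. By Fubini's theorem, $\int_{\pi_JA}\|(G\circ\sigma)'\|\le C$. This proves \eqref{e:proj}.

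Now take a grid of mesh $\theta$ with a uniformly random shift. For each closed grid cube that meets $A$, choose a face of least dimension that meets $A$, allowing the cube itself. Let $\Pi$ be the affine hull of this face. Since $A$ avoids the relative boundary of the face, the face contains a whole component of $A\cap\Pi$. Each such component is assigned to at most $2^D$ cubes, and $A\cap\Pi$ has at most $C$ components. The expected number of grid planes that fix the coordinates in $J$ and meet $A$ is $\theta^{-|J|}\vol_{|J|}(\pi_JA)$, or at most $1$ if $J$ is empty. Sum over $J$, using \eqref{e:proj} for $|J|>j$ and the volume bound $1$ otherwise.
\end{proof}

\subsection{Fine scales}

The next lemma is a variant of the Alexandrov--Bakelman--Pucci contact set argument \cite{CC}.

\begin{lemma}\label{l:branch}
Let $\Phi$ be $C^2$ on $[-2,2]^D$, and let $s,\rho,\kappa>0$. Let $Y$ be the set of all minimizers of $y\mapsto\Phi(y)+\frac s2|y-x|^2$, as $x$ ranges over the closed ball $\Ball(z,\rho)$. Suppose that $Y$ lies in the interior of the cube, and that at every point of $Y$ the Hessian of $\Phi$ has at least $j$ eigenvalues $\le s$. Then the closed $\kappa\rho$-neighborhood of $Y$ has volume at least $2^{-D}\kappa^{D-j}\vol\Ball(z,\rho)$.
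\end{lemma}

\begin{proof}
The set $Y$ is compact. Put $T(y)=y+\nabla\Phi(y)/s$. If $y$ is a minimizer for $x$, then $T(y)=x$ and $T'(y)$ is positive semidefinite. In particular $T(Y)=\Ball(z,\rho)$. Adding the minimality inequalities for $y,y'\in Y$ gives $(T(y)-T(y'))\cdot(y-y')\ge0$. Hence
\[
 T_\kappa(y)=y+\kappa(T(y)-z)
\]
is injective on $Y$. It maps $Y$ into the $\kappa\rho$-neighborhood of $Y$.

At least $j$ eigenvalues $t$ of $T'(y)$ are at most $2$, and for these $1+\kappa t\ge t/2$. For the other $D-j$ we use $1+\kappa t\ge\kappa t$. By the area formula,
\[
 \vol T_\kappa(Y)=\int_Y\det(I+\kappa T')\ge2^{-D}\kappa^{D-j}\int_Y\det T'\ge2^{-D}\kappa^{D-j}\vol T(Y).\qedhere
\]
\end{proof}

\subsection{Matching the scales}

We group points by their behavior across scales, as in the quantitative stratification of Cheeger and Naber \cite{CN}.

\begin{proof}[Proof of Theorem~\ref{t:count}]
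Call the $K$ given points \emph{roots}. If $k=2$, apply \eqref{e:half} to the disjoint open balls of radius $\sqrt\ep/2$ around them. Assume from now on that $k\ge3$.

\emph{Step 1: scales.} Let $\theta=e^{-\sqrt{\ell\log\ell}}$ and $\kappa=\theta^{(k-2)/2}$. Let $n$ be the largest integer with $\theta^n\ge\ep^{1/k}$, so that $1\le n\le\sqrt{\ell/\log\ell}$. Define
\[
 r_i=\theta^i,\qquad s_i=\theta^{-2D-2}r_i^{k-2},\qquad \rho_i=\sqrt{\ep/s_i},\qquad \gamma=1+\sqrt{2h+n+1}.
\]
For small $\ep$ we have $\kappa\le1/2$ and $\gamma\le C\sqrt\ell\le1/\theta$. Also $\rho_{i-1}=\kappa\rho_i$ and $\rho_0=\theta^{D+1}\sqrt\ep$. Since $r_i^k\ge\ep$ for $i\le n$,
\begin{equation}\label{e:scales}
 \gamma\rho_n\le\theta\ep^{1/k},\qquad \gamma\rho_i\le\theta^Dr_i\quad(i\le n).
\end{equation}
For $1\le i\le n$, let
\[
 A_{i,j}=\{y:\ |\nabla\Phi(y)|\le\theta^Ds_ir_i,\ \nabla^2\Phi(y)\text{ has at least $D-j$ eigenvalues}>s_i\}.
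\]
If $U\subset[-2,2]^D$ is a cube of side $r_i$, we claim that
\begin{equation}\label{e:cover}
 A_{i,j}\cap U\text{ can be covered by $C\theta^{-j}$ cubes of side $r_{i+1}$.}
\end{equation}
Write $U=y_0+r_i[0,1]^D$, and let $P$ be the Taylor polynomial of $\Phi$ of degree $k-1$ at $y_0$. On $U$, the gradients of $P$ and $\Phi$ differ by at most $Cr_i^{k-1}\le\theta^Ds_ir_i$. Their Hessians differ by at most $Cr_i^{k-2}\le s_i/2$. So \eqref{e:cover} follows from Lemma~\ref{l:thin} with
\[
 G(w)=\frac{\nabla P(y_0+r_iw)}{2\theta^Ds_ir_i},\qquad \Lambda=\tfrac14\theta^{-D}.
\]

\emph{Step 2: a tree of low points.} Give each root the index $n$. We construct its descendants so that a node $z$ of index $i$ has $\Phi(z)\le(h+(n-i)/2)\ep$. Nodes of index $0$ are leaves.

For a node $z$ of index $i\ge1$, form the set $Y$ of Lemma~\ref{l:branch} with $s=s_i$ and $\rho=\rho_i$. If $y\in Y$ is a minimizer for $x$, comparison with $z$ gives
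\[
 \Phi(y)+\tfrac12s_i|y-x|^2\le\Phi(z)+\ep/2.
\]
Thus $\Phi(y)\le\Phi(z)+\ep/2$. Because $\Phi\ge0$, we also have $|y-x|\le(\gamma-1)\rho_i$ and $|y-z|\le\gamma\rho_i$. The children of $z$ will be chosen in $Y$. Summing displacements and using \eqref{e:scales}, we see that $Y$ lies within $2\theta\ep^{1/k}$ of the root. In particular $Y$ is interior to the cube, and so
\[
 |\nabla\Phi(y)|=s_i|y-x|\le\theta^Ds_ir_i.
\]

Define the \emph{type} $j$ of $z$ as the minimum, over $y\in Y$, of the number of eigenvalues of $\nabla^2\Phi(y)$ that are at most $s_i$. A point attaining this minimum lies in $A_{i,j}$. Hence
\begin{equation}\label{e:near}
 \text{the root of $z$ is within $2\theta r_i$ of $A_{i,j}$.}
\end{equation}
Let the children of $z$, of index $i-1$, be a maximal $5\gamma\rho_{i-1}$-separated subset of $Y$. The balls of radius $6\gamma\rho_{i-1}$ around them cover the $\rho_{i-1}$-neighborhood of $Y$. By Lemma~\ref{l:branch},
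\begin{equation}\label{e:children}
 \text{$z$ has at least $(12\gamma)^{-D}\kappa^{-j}$ children.}
\end{equation}
The descendants of a child stay within $2\gamma\rho_{i-1}$ of it. Leaves of different roots are at least $(1-4\theta)\ep^{1/k}$ apart. Therefore the set of all leaves is $\rho_0$-separated.

\emph{Step 3: counting.} Descend from each root, always moving to a child whose subtree has the fewest leaves. Record the types $(j_n,\dots,j_1)$ along the way. At least $K'=K(D+1)^{-n}$ roots share the same record. Fix this record and put $J=j_1+\dots+j_n$. By \eqref{e:children}, the total number of leaves is at least
\begin{equation}\label{e:leaves}
 K'(12\gamma)^{-Dn}\,\theta^{-J(k-2)/2}.
\end{equation}

We now cover the roots with this record. They lie in $C\theta^{-D}$ cubes of side $r_1$. Take a cube of side $r_i$ that contains some of them, and apply \eqref{e:cover} to it and its $3^D-1$ neighbors. By \eqref{e:near}, those roots are covered by $C\theta^{-j_i}$ cubes of side $r_{i+1}$. After $n$ such steps the cubes have side $r_{n+1}<\ep^{1/k}$, so each contains at most $C$ roots. Hence
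\[
 K'\le C^{n}\theta^{-D-J}.
\]
Use this to eliminate $\theta^{-J}$ from \eqref{e:leaves}. The number of leaves is then at least $K^{k/2}\theta^{C}(C\gamma)^{-Cn}$.

Finally, apply \eqref{e:half} to the disjoint open balls of radius $\rho_0/2$ around the leaves:
\[
 \ep^{-D/2}\int e^{-\Phi/\ep}\ge K^{k/2}\,e^{-h-n/2}\,\theta^{C}(C\gamma)^{-Cn}.
\]
Both $\log(1/\theta)$ and $n\log(C\gamma)$ are $O(\sqrt{\ell\log\ell})$, which completes the proof.
\end{proof}

\section{Hard examples with Brownian motion}\label{s:lower}

We now prove Theorem~\ref{t:lower}. As in \cite[Theorem 2.1]{RT}, many small features conceal a single large one.

Take $f=0$, $x_0=0$ and $g(y)=V(y)-|y|^2/2$. Under the target, $x_N$ has density proportional to $e^{-V/\ep}$, and $Z=(2\pi\ep)^{-D/2}\int e^{-V/\ep}$. With $t=n\dt$, the optimal paths from $(n,x)$ are the straight lines to the minimizers of
\begin{equation}\label{e:tilt}
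 V(y)+\tfrac s2|y|^2-b\cdot y,\qquad s=\frac t{1-t},\quad b=\frac x{1-t}.
\end{equation}
The optimal value differs from this minimum by a term that does not depend on $V$.

\paragraph{Construction.}
Fix a smooth $\omega\ge0$ on $\R$ that vanishes on $[-1,1]$ and equals $y^2/2$ for $|y|\ge2$. For part (a), let $1/r=\lfloor(C_4\ep)^{-1/(k+2)}\rfloor$, with $C_4$ a large constant, and put
\[
 V_0(y)=\sum_{l=1}^D\big(\omega(y_l)+r^k\sin^2(\pi y_l/r)\big).
\]
The integral of $e^{-V_0/\ep}$ factors over coordinates. It is at most $(C\ep/r^k)^{D/2}\le(C/C_4)^{D/2}r^D$.

For part (b), let $1/r=\lfloor(D\ep\ell)^{-1/k}\rfloor$. Fix a smooth $\beta:\R^D\to[0,1]$ that is supported in the unit ball and equals $1$ exactly at the origin. Put
\[
 V_0(y)=\sum_{l=1}^D\omega(y_l)+r^k\Big(1-\sum_{w\in\{-1,1\}^D}\beta\Big(\frac{y-w}r\Big)\Big).
\]
Here $r^k/\ep\ge D\ell$. By dominated convergence, the $2^D$ balls $\Ball(w,r)$ contribute $o(r^D)$ to $\int e^{-V_0/\ep}$. The rest of $\R^D$ contributes at most $C\ep^D=o(r^D)$.

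In both cases, therefore, we may assume
\begin{equation}\label{e:small}
 9\int e^{-V_0/\ep}\le e^{-1}(r/4)^D.
\end{equation}
Divide $[0,1]^D$ into $r^{-D}$ cells of side $r$. The \emph{core} of cell $j$ is the concentric closed cube of side $r/2$. Let $\chi_j$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, supported in the core and equal to $1$ on the concentric cube of side $r/4$. Define
\[
 V_j=(1-\chi_j)V_0+\chi_j\ep,\qquad j=1,\dots,r^{-D}.
\]
On $[0,1]^D$, the derivatives of $V_0$ of order $0\le i\le k$ are $O(r^{k-i})$, and $\ep\le r^k$. So all these problems belong to $\mathcal P$ once $L\ge L_0(D,k)$. By \eqref{e:small}, problem $j\ge1$ has $Z_j\ge9Z_0$, and its target puts $x_N$ in core $j$ with probability at least $9/10$.

\paragraph{What one call reveals.}
Say that a call \emph{touches} $j$ if its answers on problems $0$ and $j$ differ. A run touches at most one index. An optimization does not touch $j$ unless \eqref{e:tilt} has a minimizer in core $j$, for $V=V_0$ or for $V=V_j$. Both functions are positive on the core.

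If $s=0$, there is no such minimizer. Indeed, the core lies in the convex hull of points where both functions vanish: the corners of its cell in (a), and $\{-1,1\}^D$ in (b). One of these points is strictly better than any given point of the core. This settles all optimizations in part (b).

In part (a) with $s>0$, the function \eqref{e:tilt} is $V(y)+\frac s2|y-z|^2$ plus a constant, where $z=b/s$. Let $y$ lie in core $j$, and let $w$ be a corner of cell $j$ nearest to $z$. Let $d_l$ be the distance from $z_l$ to the $l$th coordinate interval of the cell. Then
\[
 (w_l-z_l)^2-(y_l-z_l)^2\le
 \begin{cases} r^2/4,& d_l=0,\\ -rd_l/2,& d_l>0.\end{cases}
\]
If some $d_l$ exceeds $Dr$, then $w$ is strictly better than $y$. Thus every call touches at most $C$ indices.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $S$ be the expected number of calls on problem $0$; we may assume it is finite. Run the algorithm on all the problems with the same random seed. Let $\alpha_j$ be the probability that some call made on problem $0$ touches $j$. Then $\sum_j\alpha_j\le CS$. The outputs on problems $0$ and $j$ agree except with probability at most $\alpha_j$.

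On problem $j$, a correct sampler returns an endpoint in core $j$ with probability at least $9/10-1/3>1/2$. The cores are disjoint, so summing over $j$ gives $r^{-D}/2\le1+CS$. For an estimator, the event that its output is at most $2Z_0$ has probability at least $2/3$ on problem $0$ and at most $1/3$ on problem $j$. Hence $\alpha_j\ge1/3$ for all $j$. In either case $S\ge cr^{-D}$, and the two choices of $r$ give (a) and (b).
\end{proof}

The functions $g$ in these examples are bounded. After adding a common constant we can write $g=\mathsf m^2/2$ with $\mathsf m$ smooth. So they arise from a single scalar measurement $\mathsf m(X_N)$ with gaussian error of variance $\ep$ and observed value $0$.

\section{Concluding discussion}\label{s:end}

For the class $\mathcal P$ with $L\ge L_0$ and $\dt\le\ep$, we have found the worst-case number of calls needed to sample a conditioned SDE, up to a factor $\ep^{-o(1)}$. Optimal paths from the initial time leave the exponent at $D/k$, while restarts lower it to $D/(k+2)$. The difference lies in the parameter $s$ of \eqref{e:tilt}. A restart adds curvature to the objective, which lets a global optimizer examine one region at a time. This gives a quantitative counterpart to the advantage of dynamic sampling observed in \cite{LLM}.

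Several questions remain.
\begin{enumerate}
\item \emph{The subpolynomial factor.} For $k=2$, Theorem~\ref{t:count} holds with a constant in place of $e^{-C\sqrt{\ell\log\ell}}$. We do not know whether this is true for every $k$.
\item \emph{Arithmetic and inexact optimization.} We have not bounded the work needed to sample and evaluate $q$. We have also assumed globally optimal values, whereas practical solvers return local minima.
\item \emph{Typical problems.} The hard examples depend on $\ep$ and have many modes. Theorem~\ref{t:upper}(c) shows that a few nondegenerate modes are much cheaper. The constants there may still grow rapidly with $D$, and controlling them will require more structure in the model.
\item \emph{Other models.} Lemma~\ref{l:score} uses the fact that the noise acts in every direction, and the Gronwall estimates use a fixed final time. The exponent may change for degenerate noise, or for horizons that grow as $\ep\to0$.
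\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{RTO} J.~M. Bardsley, A.~Solonen, H.~Haario and M.~Laine, \emph{Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems}, SIAM J. Sci. Comput. 36 (2014).
\bibitem{CC} L.~A. Caffarelli and X.~Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}, AMS, 1995.
\bibitem{CN} J.~Cheeger and A.~Naber, \emph{Lower bounds on Ricci curvature and quantitative behavior of singular sets}, Invent. Math. 191 (2013).
\bibitem{CMT} A.~J. Chorin, M.~Morzfeld and X.~Tu, \emph{Implicit particle filters for data assimilation}, Commun. Appl. Math. Comput. Sci. 5 (2010).
\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{DW} P.~Dupuis and H.~Wang, \emph{Subsolutions of an Isaacs equation and efficient schemes for importance sampling}, Math. Oper. Res. 32 (2007).
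\bibitem{Ek} I.~Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974).
\bibitem{GLM} J.~Goodman, K.~K. Lin and M.~Morzfeld, \emph{Small-noise analysis and symmetrization of implicit Monte Carlo samplers}, Comm. Pure Appl. Math. 69 (2016).
\bibitem{HZ} Y.~He and C.~Zhang, \emph{On the query complexity of sampling from non-log-concave distributions}, arXiv:2502.06200.
\bibitem{HB} D.~Holzm\"uller and F.~Bach, \emph{Convergence rates for non-log-concave sampling and log-partition estimation}, J. Mach. Learn. Res. 26 (2025).
\bibitem{LLM} A.~Leach, K.~K. Lin and M.~Morzfeld, \emph{Symmetrized importance samplers for stochastic differential equations}, arXiv:1707.02695.
\bibitem{MTM} C.~J. Maddison, D.~Tarlow and T.~Minka, \emph{A* sampling}, Advances in Neural Information Processing Systems 27 (2014).
\bibitem{RT} D.~Ron and G.~Tsur, \emph{The power of an example: hidden set size approximation using group queries and conditional sampling}, arXiv:1404.5568.
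\bibitem{Sp} K.~Spiliopoulos, \emph{Non-asymptotic performance analysis of importance sampling schemes for small noise diffusions}, arXiv:1310.6928.
\bibitem{St} L.~Stockmeyer, \emph{On approximation algorithms for \#P}, SIAM J. Comput. 14 (1985).
\bibitem{Ta} K.~Talwar, \emph{Computational separations between sampling and optimization}, arXiv:1911.02074.
\bibitem{VW12} E.~Vanden-Eijnden and J.~Weare, \emph{Rare event simulation of small noise diffusions}, Comm. Pure Appl. Math. 65 (2012).
\bibitem{VW13} E.~Vanden-Eijnden and J.~Weare, \emph{Data assimilation in the low noise regime with application to the Kuroshio}, Mon. Weather Rev. 141 (2013).
\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}

\end{document}
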